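\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf An Inexact Uzawa Algorithm with a Dominant $(2,2)$ Block\\
and Its Doubly Logarithmic Convergence Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to constant factors, how strongly the $(2,2)$ block of a
symmetric generalized saddle-point system must dominate if the linear inexact
Uzawa algorithm with two variable relaxation parameters is to converge for all
sequences of damping factors in $(0,1]$ that stay away from zero. Let $c$ be the
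largest eigenvalue of $D^{-1}B^tA^{-1}B$, and let $\kappa$ measure the
conditioning of the two preconditioned subsystems. The critical size of $c$ is
of order $(\log\log\kappa)^{-2}$. Below a small multiple of this value the
algorithm converges linearly, and without damping it needs $O(\kappa)$ iterations
per digit. At a large multiple there are systems on which suitably varying
damping factors make the errors grow geometrically. In particular, no fixed
degree of dominance is enough for all preconditioners.
\end{abstract}

\section{Introduction}

This work is concerned with the generalized saddle-point system
\begin{equation}\label{saddle}
\begin{pmatrix}A&B\\ B^t&-D\end{pmatrix}
\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},
\end{equation}
in which both $A\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{m\times m}$ are
symmetric positive definite (spd). The relative size of the two terms of the
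Schur complement $S=B^tA^{-1}B+D$ is measured by
$$
c=\lambda_{\max}(D^{-1}B^tA^{-1}B),
$$
and we say that $D$ dominates when $c$ is small.

Inexact Uzawa iterations for such systems have a well developed theory; see
\cite{BPV} \cite{ChenWu} \cite{EG} and their references. It usually requires
accurate inner solves or properly scaled preconditioners. To weaken these
requirements, Hu and Zou \cite{HZ} computed two relaxation parameters by line
searches, in the case $D=0$. Ito, Xiang and Zou \cite{IXZ} extended the method to
$D\ne0$, and it was later tested on the Biot equations \cite{CZ}. Given spd
preconditioners $\hat A$ and $\hat S$, and with $H=B^t\hat A^{-1}B+D$, it reads as
follows.

\medskip\noindent
{\bf Algorithm 1} (\cite{HZ} \cite{IXZ}). For $i=0,1,2,\dots$,
\begin{enumerate}
\item $f_i=f-Ax_i-By_i$, \ $r_i=\hat A^{-1}f_i$, \
$\omega_i=\ip{f_i}{r_i}/\ip{Ar_i}{r_i}$;
\item $x_{i+1}=x_i+\omega_ir_i$;
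\item $g_i=B^tx_{i+1}-Dy_i-g$, \ $s_i=\hat S^{-1}g_i$, \
$\tau_i=\theta_i\ip{g_i}{s_i}/\ip{Hs_i}{s_i}$;
\item $y_{i+1}=y_i+\tau_is_i$.
\end{enumerate}

The damping factors $\theta_i$ are supplied by the user and may vary with $i$.
Let $\kappa_1=\mathrm{cond}(\hat A^{-1}A)$ and
$\kappa_2=\mathrm{cond}(\hat S^{-1}H)$. The convergence condition of
\cite[Theorem 3.1]{IXZ} can be written as
\begin{equation}\label{old}
\theta_i(1+\beta)\delta_2<\frac{2}{1+c_1(\kappa_1-1)} .
\end{equation}
Here $\beta=(\kappa_2-1)/(\kappa_2+1)$, the factor $\delta_2\ge1$ reflects the
scaling of $\hat A$, and $c_1$ is a weighted ratio of $B^tA^{-1}B$ to $S$, equal
to $c/(1+c)$ when $m=1$. By letting $D$ become dominant in \eqref{old}, the
authors arrive at the rule of thumb that any $\theta_i\le1$ may then be used
\cite[Remark 3.1]{IXZ}. However, \eqref{old} admits damping factors of order one
only if $c_1=O(1/\kappa_1)$. One might hope that the rule is valid whenever $c$ is
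below an absolute constant, since the block Gauss--Seidel method, which solves
the two subsystems exactly, converges for all $c<1$.

We shall show that the truth lies strictly between these two possibilities. Put
\begin{equation}\label{kappa}
c_0=\lambda_{\max}(D^{-1}B^t\hat A^{-1}B),\qquad
\kappa=\max\{\kappa_1,\,(1+c_0)\kappa_2\}.
\end{equation}
For large $\kappa$, the threshold on $c$ that guarantees convergence for all
sequences $\theta_i\in(0,1]$ with $\inf\theta_i>0$ has the exact order
$$
(\log\log\kappa)^{-2}.
$$
Theorem~\ref{thm:conv} gives convergence, with a rate, below a small multiple of
this value. Theorem~\ref{thm:div} gives a divergent example at a large multiple.
The order is the same if only $\theta_i\le\kappa^{-a}$ is allowed, for a fixed
$0<a<1$. The example makes essential use of varying $\theta_i$, and we do not
determine the threshold for constant damping.

The closest earlier result known to us is \eqref{old}. Alternating gradient
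descent-ascent has been analysed for constant step sizes in \cite{ZWLG}, and
weakly coupled games, for a decoupled method with fixed step sizes, in
\cite{Zin}. The difficulty here is that the ratio $\tau_i/\omega_i$ varies, and
that a line search can amplify some eigencomponents of the error.

Instead of estimating one step at a time, we estimate the whole sequence of
errors by how well step functions approximate it. This tool is borrowed from the
theory of functions of bounded $p$-variation; see \cite{BP}, and \cite{HHK} for
interpolation with a logarithmic loss. The example rests on the logarithmic
growth of triangular truncation \cite{KP}, which Oswald \cite{Osw} used in the
worst-case analysis of SOR. Our coupling matrix is a triadic variant of the
dyadic shift \cite{Pet}. It is classical that the order of updates can
destabilize a relaxation method \cite{CM}, and that steepest descent zigzags
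\cite{Aka}. We shall keep this zigzag going in order to impose an order of
updates on Algorithm 1. The proofs do not depend on any of the cited results.

Vector norms $|\cdot|$ are Euclidean and matrix norms $\|\cdot\|$ are spectral.
All constants in $O(\cdot)$ and $\lesssim$ are absolute. The following symbols are
used throughout.

\begin{center}
\begin{tabular}{ll}\hline
$X_i,\ Y_i$ & the scaled errors $A^{1/2}(x_i-x)$, \ $D^{1/2}(y_i-y)$\\
$E_i$ & $|X_i|+|Y_i|=|x_i-x|_A+|y_i-y|_D$\\
$C$ & $A^{-1/2}BD^{-1/2}$, so that $\|C\|^2=c$\\
$P,\ Q$ & $A^{1/2}\hat A^{-1}A^{1/2}$, \ $D^{1/2}\hat S^{-1}D^{1/2}$\\
$L$ & $1+\log(1+\log\kappa)$\\ \hline
\end{tabular}
\end{center}

\section{Basic formulation}

When a residual vanishes, the corresponding parameter has no effect. We then set
$\omega_i=1/\lambda_{\max}(P)$ or $\tau_i=\theta_i/\lambda_{\max}(\hat S^{-1}H)$.

\subsection{When the errors are measured in energy norms}

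Since $f_i=-A^{1/2}(X_i+CY_i)$ and $g_i=-D^{1/2}(Y_i-C^tX_{i+1})$, Algorithm 1
becomes
\begin{equation}\label{err}
X_{i+1}=X_i-\omega_iP(X_i+CY_i),\qquad
Y_{i+1}=Y_i-\tau_iQ(Y_i-C^tX_{i+1}).
\end{equation}
Each of these recursions is a descent towards a moving target. We say that a
sequence $U=(U_0,\dots,U_T)$ \emph{follows} $Z=(Z_0,\dots,Z_{T-1})$ if there are a
symmetric matrix $M$ with spectrum in $[1,\kappa]$ and numbers $t_i\in(0,1]$ such
that, with $e_i=U_i-Z_i$,
\begin{equation}\label{follow}
U_{i+1}=U_i-t_iMe_i,\qquad t_i|Me_i|^2\le\ip{Me_i}{e_i}\qquad(0\le i<T).
\end{equation}

\begin{lem}\label{lem:follow}
If $0<\theta_i\le1$, then $(X_i)$ follows $(-CY_i)$, $(Y_i)$ follows
$(C^tX_{i+1})$, and
\begin{equation}\label{steps}
1/\kappa\le\omega_i\lambda_{\min}(P)\le1,\qquad
\theta_i/\kappa\le\tau_i\lambda_{\min}(Q)\le1 .
\end{equation}
\end{lem}

\begin{proof}
The numbers $1/\omega_i$ and $\theta_i/\tau_i$ are Rayleigh quotients of the pairs
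$(A,\hat A)$ and $(H,\hat S)$. Together with $D\le H\le(1+c_0)D$, this gives
\eqref{steps} and $\mathrm{cond}(Q)\le\kappa$. Take $M=P/\lambda_{\min}(P)$ or
$M=Q/\lambda_{\min}(Q)$. The inequality in \eqref{follow} then comes from
$\omega_i\ip{Ar_i}{r_i}=\ip{f_i}{r_i}$ and
$\tau_i\ip{Ds_i}{s_i}\le\tau_i\ip{Hs_i}{s_i}\le\ip{g_i}{s_i}$, respectively.
\end{proof}

\subsection{When a step overshoots}

We would like to decompose the target $Z$ into simple pieces. It is not enough to
freeze the numbers $t_i$, because $\|I-t_iM\|$ may be as large as $\kappa-1$. We
therefore embed the given sequence in a different linear recursion. Let
$(\cdot)_+$ denote the positive part of a symmetric matrix, and put
$$
F_i=(I-t_iM)_+,\qquad G_i=(t_iMF_i)^{1/2}.
$$
By inspection of the eigenvalues,
\begin{equation}\label{FG}
F_i^2+2G_i^2\le I,\qquad \|G_i\|\le1/2 .
\end{equation}

\begin{lem}\label{lem:lin}
If $U$ follows $Z$, there are matrices $N_i$ with $\|N_i\|\le1$, whose ranges lie
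in the spectral subspaces of $M$ for eigenvalues greater than $1/t_i$, such that
\begin{equation}\label{lin}
U_{i+1}=Z_i+(F_i+N_iG_i)(U_i-Z_i).
\end{equation}
\end{lem}

\begin{proof}
Let $O_i=(t_iM-I)_+$, so that $U_{i+1}=Z_i+F_ie_i-O_ie_i$. The inequality in
\eqref{follow} says that $\ip{t_iM(O_i-F_i)e_i}{e_i}\le0$. Hence
$$
|O_ie_i|^2\le\ip{t_iMO_ie_i}{e_i}\le|G_ie_i|^2 .
$$
Take for $N_i$ the matrix of rank at most one that maps $G_ie_i$ to $-O_ie_i$ and
vanishes on the orthogonal complement of $G_ie_i$.
\end{proof}

We now fix $F_i,G_i,N_i$ and regard \eqref{lin} as a linear map from
\emph{arbitrary} data $(U_0,Z)$ to $U$. Its solution splits as $U=W+\xi$, where
$W_0=U_0$, $\xi_0=0$ and
\begin{align}
W_{i+1}&=F_iW_i+(I-F_i)Z_i,\label{W}\\
\xi_{i+1}&=F_i\xi_i+\eta_i,\qquad \eta_i=N_iG_i(W_i-Z_i+\xi_i).\label{xi}
\end{align}
Note that $F_i\eta_i=0$, so the two terms of $\xi_{i+1}$ are orthogonal.

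\section{Convergence analysis}

For a finite sequence $W$ let $\|W\|_\infty=\max_i|W_i|$, and define a norm $V$ by
$$
V(W)^2=\max_{i_0<\dots<i_l}\Big(|W_{i_0}|^2+\sum_{j=1}^l|W_{i_j}-W_{i_{j-1}}|^2\Big).
$$
In any orthonormal basis, $V(W)^2$ is at most the sum of the same quantities for
the coordinates of $W$. A sequence \emph{has $k$ pieces} if its index set is a
union of at most $k$ intervals on each of which it is constant. Our first
estimate does not depend on $\kappa$.

\begin{lem}\label{lem:V}
If $Z$ has $k$ pieces, the solution of \eqref{lin} satisfies
$$
V(U)\lesssim|U_0|+\sqrt k\,\|Z\|_\infty .
$$
\end{lem}

\begin{proof}
We work in an orthonormal eigenbasis of $M$. A coordinate of \eqref{W} with
eigenvalue $a$ obeys $w_{i+1}=(1-p_i)w_i+p_iz_i$, where $p_i=\min\{1,t_ia\}$.
Define a random sequence by $\hat w_0=w_0$ and, independently at each step,
$\hat w_{i+1}=z_i$ with probability $p_i$ and $\hat w_{i+1}=\hat w_i$ otherwise.
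Then $\mathbb E\hat w_i=w_i$. Apart from repetitions, $\hat w$ is a subsequence of
$(w_0,z_0,z_1,\dots)$. With $v=V(w_0,z_0,z_1,\dots)$, convexity therefore gives
$V(w)\le v$ and
$$
\sum_ip_i(w_i-z_i)^2\le\sum_ip_i\,\mathbb E(\hat w_i-z_i)^2
=\mathbb E\sum_i(\hat w_{i+1}-\hat w_i)^2\le v^2 .
$$
If $z^{(1)},\dots,z^{(k)}$ are the values of $z$ on the pieces, then
$v^2\le4(w_0^2+\sum_j|z^{(j)}|^2)$. The corresponding eigenvalue of $G_i^2$ is at
most $p_i$. Summing over the coordinates, we get
\begin{equation}\label{Wbound}
V(W)\le\Theta,\qquad\sum_i|G_i(W_i-Z_i)|^2\le\Theta^2,
\end{equation}
where $\Theta^2=4(|U_0|^2+k\|Z\|_\infty^2)$.

By orthogonality and \eqref{FG},
$|\xi_{i+1}|^2\le|\xi_i|^2-2|G_i\xi_i|^2+|\eta_i|^2$. Thus
$2\sum|G_i\xi_i|^2\le\bar\eta^2$, where $\bar\eta^2=\sum|\eta_i|^2$. Now \eqref{xi}
and \eqref{Wbound} give $\bar\eta\le\Theta+\bar\eta/\sqrt2$, so
$\bar\eta\le4\Theta$.

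Each coordinate of $\xi$, after its initial zeros, is a succession of runs. A run
starts at the corresponding coordinate of some $\eta_i$, when $t_ia>1$, and moves
monotonically towards zero. Consider a run that starts at the value $b$. In the
sum defining $V^2$, the increments within this run contribute at most $b^2$. For
an increment between two runs we use $(p-p')^2\le2p^2+2p'^2$, which charges this
run at most $4b^2$ in total. Hence $V(\xi)^2\le5\bar\eta^2$, and the lemma follows.
\end{proof}

The second estimate applies to all bounded targets.

\begin{lem}\label{lem:sup}
If $U_0=0$, the solution of \eqref{lin} satisfies
$$
\|U\|_\infty\lesssim(1+\log\kappa)^{3/2}\,\|Z\|_\infty .
$$
\end{lem}

\begin{proof}
Fix $i$. We have $W_i=\sum_{l<i}F_{i-1}\cdots F_{l+1}(I-F_l)Z_l$. Put
$T_l=t_{l+1}+\dots+t_{i-1}$. On an eigenvalue $a$, the matrix in the $l$th term
acts as a nonnegative number not exceeding
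$$
e^{-aT_l}\min\{1,t_la\}\le2\int_{T_l}^{T_l+t_l}ae^{-at}\,dt .
$$
These intervals of integration do not overlap, so
\begin{equation}\label{Wsup}
|W_i|\le2\|Z\|_\infty\int_0^\infty\max_{1\le a\le\kappa}ae^{-at}\,dt
=2\Big(1+\frac{\log\kappa}{e}\Big)\|Z\|_\infty .
\end{equation}

Next, $\xi_i=\sum_{l<i}F_{i-1}\cdots F_{l+1}\eta_l$. Let
$m_l=\min_{l\le j<i}1/t_j$ and $m_i=\infty$, so that $1\le m_0\le m_1\le\cdots$.
The $l$th term involves only eigenvalues $a$ in the interval $I_l=(m_l,m_{l+1})$,
and there the product of the $F_j$ is at most $1-a/m_{l+1}$. The intervals $I_l$
are disjoint. With $\eta_*=\max_{l<T}|\eta_l|$, it follows that for any function
$\phi\ge0$,
\begin{equation}\label{phi}
\ip{\phi(M)\xi_i}{\xi_i}\le\eta_*^2\sum_{l<i}\
\sup_{a\in I_l,\ a\le\kappa}\phi(a)\Big(1-\frac a{m_{l+1}}\Big)^2 ,
\end{equation}
where an empty supremum is zero.

First take $\phi(a)=t_ia(1-t_ia)_+$. At most one $I_l$ contains $1/t_i$, and its
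term is at most $1/4$. The intervals to the right of $1/t_i$ contribute nothing.
If $m_{l+1}\le1/t_i$, then with $p=a/m_{l+1}$,
$$
\phi(a)(1-p)^2\le t_im_{l+1}\,p(1-p)^2\le t_i(m_{l+1}-m_l)/4 ,
$$
and these terms add up to at most $1/4$. So $|G_i\xi_i|\le\eta_*/\sqrt2$ for every
$i<T$. By \eqref{FG} and \eqref{xi},
$$
\eta_*\le\tfrac12\max_i|W_i-Z_i|+\eta_*/\sqrt2 ,
$$
and \eqref{Wsup} gives $\eta_*\lesssim(1+\log\kappa)\|Z\|_\infty$.

Now take $\phi=1$. At most one $I_l$ contains $\kappa$, and its term is at most
$1$. If $m_{l+1}\le\kappa$, the term is at most
$1-m_l/m_{l+1}\le\log(m_{l+1}/m_l)$. Thus $|\xi_i|^2\le(1+\log\kappa)\eta_*^2$,
which completes the proof.
\end{proof}

We combine the two estimates so that only the logarithm of the second one is
lost. For $k\ge1$ let $\sigma_k(W)$ be the distance in $\|\cdot\|_\infty$ from $W$
to the sequences with $k$ pieces, and let $\sigma_0(W)=\|W\|_\infty$. Then
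\begin{equation}\label{greedy}
\sigma_k(W)\le\sqrt2\,V(W)/\sqrt{k+1}\qquad(k\ge0).
\end{equation}
This is clear for $k=0$. For $k\ge1$, start a new piece whenever $W_i$ differs by
more than $V(W)/\sqrt k$ from the first value of the current piece. This happens
fewer than $k$ times, which proves \eqref{greedy}. Define
$$
\delta=\frac1{4L},\qquad s=\frac12-\delta\ge\frac14,\qquad
[W]=\sup_{k\ge0}\,(k+1)^s\sigma_k(W).
$$
The quantity $[W]$ is finite and is at least $\|W\|_\infty$. It does not increase
when the first or last term of $W$ is removed, and $[CW]\le\|C\|\,[W]$.

\begin{lem}\label{lem:gain}
There is an absolute constant $\Gamma\ge1$ such that, whenever $U$ follows $Z$,
$$
[U]\le\Gamma\big(|U_0|+L\,[Z]\big).
$$
\end{lem}

\begin{proof}
Fix the recursion \eqref{lin} given by Lemma~\ref{lem:lin}. For $j\ge0$ choose
$Z^j$ with $2^j$ pieces and $\|Z-Z^j\|_\infty\le2^{-js}[Z]$, and put $Z^{-1}=0$.
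Then $Z^j-Z^{j-1}$ has $2^{j+1}$ pieces and norm at most $3\cdot2^{-js}[Z]$. Let
$U^J$ solve \eqref{lin} with data $(U_0,Z^J)$. By linearity and Lemma~\ref{lem:V},
$$
V(U^J)\lesssim|U_0|+\sum_{j=0}^J2^{j\delta}[Z]\lesssim|U_0|+L\,2^{J\delta}[Z].
$$
Put $b=(1+\log\kappa)^{3/2}$. Applying Lemma~\ref{lem:sup} to $U-U^J$ and
\eqref{greedy} to $U^J$, we find
$$
\sigma_k(U)\lesssim\frac{|U_0|+L\,2^{J\delta}[Z]}{\sqrt{k+1}}+b\,2^{-Js}[Z].
$$
Let $J$ be the least integer with $2^J\ge(k+1)b^4$. Then
$b\,2^{-Js}\le(k+1)^{-s}$. Also $2^{J\delta}\lesssim(k+1)^\delta$, because
$b^{4\delta}=b^{1/L}\le e^{3/2}$. This gives the assertion.
\end{proof}

\begin{thm}\label{thm:conv}
There are absolute constants $\gamma,\Gamma_1>0$ with the following property. Let
$A,D,\hat A,\hat S$ be spd, let $\kappa$ be given by \eqref{kappa}, and suppose that
$$
c\le\frac{\gamma}{\big(1+\log(1+\log\kappa)\big)^2}.
$$
Then for every initial guess and all damping factors with
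$0<\underline\theta\le\theta_i\le1$, the errors of Algorithm 1 satisfy
$$
E_i\le\Gamma_1\exp\big(-\gamma\,\underline\theta\,i/\kappa\big)\,E_0\qquad(i\ge0).
$$
\end{thm}

\begin{proof}
Take $\gamma\le1/(4\Gamma^2)$, so that $\Gamma L\sqrt c\le1/2$. Fix $T$, and let
$X$ and $Y$ be the error sequences up to index $T$. Lemmas~\ref{lem:follow} and
\ref{lem:gain} give
$$
[X]\le\Gamma|X_0|+\tfrac12[Y],\qquad [Y]\le\Gamma|Y_0|+\tfrac12[X].
$$
Therefore $[X]+[Y]\le2\Gamma E_0$. Since any iterate can serve as the initial
guess, we also have
\begin{equation}\label{stable}
E_i\le2\Gamma E_p\qquad(i\ge p).
\end{equation}

It remains to estimate the rate. Fix an absolute integer $k$ such that
$\eps=2\Gamma(k+1)^{-1/4}\le1/(64\Gamma)$. Then
$\sigma_k(X)+\sigma_k(Y)\le\eps E_0$ for every $T$. Let
$l=\lceil\kappa/\underline\theta\rceil$ and $T=2k(l+1)$. The common refinement of
the two approximating partitions has at most $2k$ intervals, so one of them
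contains $l+1$ consecutive indices $p,\dots,p+l$. For $i,j$ among these,
\begin{equation}\label{flat}
|X_i-X_p|+|Y_j-Y_p|\le2\eps E_0 .
\end{equation}
Summing \eqref{err} gives
$$
\sum_{i=p}^{p+l-1}\omega_i(X_i+CY_i)=P^{-1}(X_p-X_{p+l}),
$$
and $\lambda_{\min}(P)\sum\omega_i\ge1$ by \eqref{steps}. So a weighted mean of
the vectors $X_i+CY_i$ has norm at most $2\eps E_0$, and \eqref{flat} yields
$|X_p+CY_p|\le4\eps E_0$. The second recursion gives $|Y_p-C^tX_p|\le4\eps E_0$ in
the same way. Hence $(1-\sqrt c)E_p\le8\eps E_0$, and by \eqref{stable},
$E_T\le32\,\Gamma\eps E_0\le E_0/2$.

Thus the error is halved every $T=O(\kappa/\underline\theta)$ iterations. In view
of \eqref{stable}, the theorem follows after decreasing $\gamma$ if necessary.
\end{proof}

\begin{rem}\rm
For $\theta_i=1$ the theorem gives $O(\kappa)$ iterations per digit, which is the
worst-case order for steepest descent on two uncoupled blocks. No scaling of the
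preconditioners is assumed. If $\lambda_{\min}(\hat A^{-1}A)\le1$ and $c\le1$, then
$c_0\le\kappa_1$, so $\max\{\kappa_1,\kappa_2\}\le\kappa\le2\kappa_1\kappa_2$. In
that case the factor $1+c_0$ in \eqref{kappa} does not affect the order of $L$.
\end{rem}

\section{Divergent case}

In this section we show that the double logarithm in Theorem~\ref{thm:conv} is
necessary. We first find an unstable product of exact partial solves. We then
choose the preconditioners and the damping factors so that Algorithm 1 imitates
this product. Throughout, $\eps>0$ is smaller than a suitable absolute constant.

\subsection{When the partial solves are exact}

Let $\one$ denote a vector of ones, and let $J_k=3^{-k}\one\one^t$ be the
averaging matrix of order $3^k$. Define matrices $C_k$ of order $3^k$ by $C_0=0$ and
$$
C_{k+1}=I_3\otimes C_k+\eps K\otimes J_k,\qquad
K=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
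$$
The rows and columns of $K$ sum to zero, so $C_kJ_k=J_kC_k=0$ by induction. The
two terms of $C_{k+1}$ therefore act on orthogonal subspaces, and
\begin{equation}\label{normC}
\|C_k\|=\eps\|K\|=\sqrt3\,\eps\qquad(k\ge1).
\end{equation}

Let $C=C_k$, $N=3^k$ and $z=(X,Y)\in\mathbb R^N\times\mathbb R^N$. Superscripts
will denote coordinates. At \emph{stage} $j$, where $0\le j\le N$, we call the
coordinates $X^l$ with $l>j$ and $Y^l$ with $l\le j$ \emph{active}. Let $\Pi_jz$ be
obtained by keeping the inactive coordinates of $z$ and determining the active
ones from their own equations in
\begin{equation}\label{hom}
X=-CY,\qquad Y=C^tX .
\end{equation}
By \eqref{normC} this defines a linear projection with $\|\Pi_j\|\le2$. Its kernel
is the span of the active coordinates. Put $\mathcal S=\Pi_N\cdots\Pi_1$.

\begin{lem}\label{lem:sweep}
There is an integer $q$ with $1\le q\le6/\eps+1$ such that, for $C=C_q$ and
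$z=(0,\one)$, we have $|\mathcal Sz|\ge\sqrt3\,|z|$.
\end{lem}

\begin{proof}
We need a more general statement for the induction. A bar will denote the mean of
the entries of a vector. Given $b\in\mathbb R^2$ and a $2\times2$ matrix $\Lambda$
with $\|\Lambda\|\le\eps$, replace \eqref{hom} by
\begin{equation}\label{load}
X=-C_kY+\phi_1\one,\quad Y=C_k^tX+\phi_2\one,\quad
\phi=b+\Lambda(\bar X,\bar Y)^t .
\end{equation}
Start with $Y=v\one$, where $v\in\mathbb R$, and solve for the active coordinates
at stages $0,1,\dots,3^k$ in turn. Each solve is unique, since the right-hand side
of \eqref{load} is a contraction. We call this process a \emph{sweep}, and denote
the final value of $\bar X$ by $w$. Define
$$
t_0=0,\qquad t_{k+1}=t_k+\frac\eps3(1+t_k^2),
$$
and let $q$ be the first index with $t_q\ge2$. Clearly $1\le q\le6/\eps+1$. We claim
that there is an absolute constant $\Gamma_0$ such that, for $k\le q$ and
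$\|\Lambda\|\le\Gamma_0\eps^2$,
\begin{equation}\label{claim}
|w-b_1+t_k(v-b_2)|\le\Delta_k\max\{|b_1|,|b_2|,|v|\},\qquad \Delta_k=O(\eps).
\end{equation}
The case $k=q$, $b=0$, $\Lambda=0$, $v=1$ gives $|w|\ge2-O(\eps)$. This proves the
lemma, because $|\mathcal Sz|\ge|w|\,|z|$.

For $k=0$ we have $w=b_1+\Lambda_{11}w+\Lambda_{12}v$, so $\Delta_0=O(\eps^2)$.
Suppose that the inequality in \eqref{claim} holds for some $k<q$ with
$\Delta_k\le1$. Consider a sweep for $C_{k+1}$, normalized by
$\max\{|b_1|,|b_2|,|v|\}=1$. Divide $X$ and $Y$ into three consecutive blocks, with
means $\alpha_d$ and $\beta_d$, $d=1,2,3$. The equations of block $d$ are the first
two in \eqref{load}, with $\phi$ replaced by
\begin{equation}\label{field}
\Big(\phi_1-\eps\sum_{e}K_{de}\beta_e,\ \ \phi_2+\eps\sum_eK_{ed}\alpha_e\Big).
\end{equation}

Let $w_d$ be the final value of $\alpha_d$, and consider the stages from $(d-1)3^k$
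to $d\,3^k$. In a block $e<d$ we have $\alpha_e=w_e$, and all of $Y$ is active. In
a block $e>d$ we have $\beta_e=v$, and all of $X$ is active. Average the active
equations over each of these two blocks. The matrix $C_k$ drops out, and solving
the two resulting scalar equations gives
$$
\beta_e=b_2+\cdots\quad(e<d),\qquad \alpha_e=b_1+\cdots\quad(e>d).
$$
The dots stand for linear forms in $b$, $v$, $(w_e)_{e<d}$, $\alpha_d$, $\beta_d$
with coefficients $O(\eps)$, the same at all the stages considered. Insert these
expressions in \eqref{field}, where they appear with coefficients $O(\eps)$. Since
$K_{dd}=0$, the result has the form $b^d+\Lambda^d(\alpha_d,\beta_d)^t$, with
$$
\Lambda^d=\Lambda/3+O(\eps^2).
$$
Only $\|\Lambda\|\le\eps$ was used for this estimate. We can thus fix $\Gamma_0$ so
that $\|\Lambda\|\le\Gamma_0\eps^2$ implies $\|\Lambda^d\|\le\Gamma_0\eps^2$.

So block $d$ undergoes a sweep for $C_k$ to which the inductive hypothesis applies.
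Successively for $d=1,2,3$ it shows that $b^d=b+O(\eps)$ and $w_d=O(1)$. Put
$\mu_d=\sum_{e>d}K_{de}$ and $\nu_d=\sum_{e<d}K_{ed}$. Using the zero row and column
sums of $K$ in \eqref{field}, we obtain more precisely
\begin{align*}
b_1^d&=b_1-\eps\mu_d(v-b_2)+O(\eps^2),\\
b_2^d&=b_2+\eps\sum_{e<d}K_{ed}(w_e-b_1)+O(\eps^2)\\
&=b_2-\eps\nu_dt_k(v-b_2)+O(\eps\Delta_k+\eps^2).
\end{align*}
The inductive hypothesis now gives
$$
\big|w_d-b_1+(t_k+\eps\mu_d+\eps\nu_dt_k^2)(v-b_2)\big|
\le(1+O(\eps))\Delta_k+O(\eps^2).
$$
Average over $d$ and use $\sum\mu_d=\sum\nu_d=1$. This is the inequality in
\eqref{claim} for $k+1$, with $\Delta_{k+1}=(1+O(\eps))\Delta_k+O(\eps^2)$. As
$q=O(1/\eps)$, we get $\Delta_k=O(\eps)\le1$ for all $k\le q$, which closes the
induction.
\end{proof}

From now on $C=C_q$ and $N=3^q$. A backward sweep followed by a forward one is the map
$$
\mathcal M=\Pi_N\cdots\Pi_1\Pi_0\Pi_1\cdots\Pi_N .
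$$
Let $V_j$ be the range of $\Pi_j$. The next lemma shows that $\mathcal M$ is
unstable, even when it is applied inexactly.

\begin{lem}\label{lem:cone}
There is an orthogonal decomposition $V_N=V_+\oplus V_-$ with $V_+\ne\{0\}$ that has
the following property. Write $\Pi_Nz=z_++z_-$ accordingly, and let
$$
\mathcal K=\{z\ne0:\ |z_-|\le|z_+|,\ |z|\le2|z_+|\}.
$$
If $z\in\mathcal K$ and $|z'-\mathcal Mz|\le|z|/(20N)$, then $|z'_+|>2|z_+|$, and
$z'$ satisfies both inequalities in the definition of $\mathcal K$ strictly.
\end{lem}

\begin{proof}
Consider the symmetric bilinear form
$$
\mathcal B(z,z')=\ip X{X'}+\ip X{CY'}+\ip{X'}{CY}-\ip Y{Y'}.
$$
The range and the kernel of $\Pi_j$ are $\mathcal B$-orthogonal, so $\Pi_j$ is
self-adjoint for $\mathcal B$. On $V_N=\{Y=C^tX\}$ the form is the Euclidean inner
product, and on $V_0=\{X=-CY\}$ it is the negative of that product. Hence the
Euclidean adjoint of $\mathcal S:V_0\to V_N$ is
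$\mathcal S^*=-\Pi_0\Pi_1\cdots\Pi_N|_{V_N}$, and
$\mathcal M=-\mathcal S\mathcal S^*\Pi_N$.

Since $(0,\one)\in V_0$, Lemma~\ref{lem:sweep} shows that one of the $N$
eigenvalues of $\mathcal S\mathcal S^*$ is at least $3$. So some interval
$(\chi,\chi+1/N)\subset[2,3]$ contains no eigenvalue. Let $V_+$ and $V_-$ be the
spectral subspaces above and below it. The vector $e=z'-\mathcal Mz$ satisfies
$|e|\le|z_+|/(10N)$, and therefore
$$
|z'_+|\ge\Big(\chi+\frac4{5N}\Big)|z_+|,\qquad
|z'_-|\le\Big(\chi+\frac1{5N}\Big)|z_+| .
$$
Finally, $|z'|\le|\Pi_Nz'|+|(I-\Pi_N)e|\le\sqrt2\,|z'_+|+3|e|<2|z'_+|$.
\end{proof}

For $z\in\mathcal K$ we have $|z|\le2|(X,C^tX)|\le3|X|$, and hence
\begin{equation}\label{res}
|X+CY|\ge|z|/4 .
\end{equation}

We next split the partial solves into updates of $X$ alone and of $Y$ alone. Let
$\mathcal X_j$ replace $X^l$ by $-(CY)^l$ for all $l>j$, and let $\mathcal Y_j$
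replace $Y^l$ by $(C^tX)^l$ for all $l\le j$. These \emph{elementary maps} have norm
at most $2$. The product $\mathcal Y_j\mathcal X_j$ fixes $V_j$ and maps the kernel
of $\Pi_j$ into itself with norm at most $1/2$. Thus
$\|(\mathcal Y_j\mathcal X_j)^k-\Pi_j\|\le3\cdot2^{-k}$. Replace each of the $2N+1$
factors of $\mathcal M$ by such a power, with a suitable $k=O(N)$. We obtain a
product $\mathcal M'$ of $p=O(N^2)$ elementary maps, among them $\mathcal X_0$, with
\begin{equation}\label{word}
\|\mathcal M'-\mathcal M\|\le1/(40N).
\end{equation}

\subsection{When the steps are chosen by line search}

Fix $\theta\in(0,1]$. For a large $R$ and a small $h>0$ let
$$
P_0=h\,\mathrm{diag}(R^{1-N},\dots,R^{-1},1),\qquad
Q=\mathrm{diag}(1,R^{-1},\dots,R^{1-N}),
$$
and consider the system and preconditioners
\begin{equation}\label{example}
A=I_{N+1},\quad B=\begin{pmatrix}C\\0\end{pmatrix},\quad D=I_N,\quad
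\hat A^{-1}=\begin{pmatrix}P_0&0\\0&1\end{pmatrix},\quad \hat S^{-1}=Q .
\end{equation}
Here $c=3\eps^2$, $c_0\le hc$ and $I\le H\le2I$. We write the errors as
$(X,\zeta)\in\mathbb R^N\times\mathbb R$ and $Y$, and we keep the notation
$z=(X,Y)$. The extra coordinate $\zeta$ will keep $\omega_i$ bounded, provided that
it stays comparable with the rest of the residual. To measure this, put
$$
u=P_0^{1/2}(X+CY),\qquad \rho=\log\big(|\zeta|/|u|\big).
$$
For the moment we allow $\theta_i=0$, that is, an $x$-update with no $y$-update.

\begin{lem}\label{lem:real}
One can choose $R=e^{O(N^2)}$ and $h=\theta e^{-O(N^3)}$ so that the following holds.
If $z\in\mathcal K$ and $|\rho|\le2$, then finitely many iterations of Algorithm 1,
with suitable $\theta_i\in[0,\theta)$, lead to a state with
$$
|z'-\mathcal Mz|\le|z|/(20N),\qquad|\rho'|<2 .
$$
\end{lem}

\begin{proof}
By homogeneity we assume that initially $|z|=1$. Let $R=\exp(\Gamma_2N^2)$ with a
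large absolute constant $\Gamma_2$. The letter $\Omega$ stands for quantities of
size $e^{O(N^3)}$ that do not depend on $h$, $\theta$ or the initial state. We run
one \emph{phase} for each factor of $\mathcal M'$. All the estimates below are made
up to the first update after which
\begin{equation}\label{boot}
|\rho|\le3,\qquad|z|\le3^p
\end{equation}
fails. Step 4 will show that there is no such update.

\smallskip
\emph{Step 1: the $x$-updates.} The line search gives
$$
\omega=\frac{|u|^2+\zeta^2}{\ip{P_0u}u+\zeta^2}\in[1,\,1+e^6],\qquad
u^+=(I-\omega P_0)u,\qquad\zeta^+=(1-\omega)\zeta .
$$
For small $h$, the value of $\log|u|$ does not increase, and it decreases by at most
$O(h)$. The vector $X$ moves by $O(\sqrt h\,|u|)=O(h|z|)$. Successive residuals are
orthogonal, that is, $\ip{u^+}u+\zeta^+\zeta=0$. So $e^{\rho^++\rho}$ is the cosine
of the angle between $u$ and $u^+$. This angle is $O(h)$, whence
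\begin{equation}\label{flip}
\rho^+=-\rho+O(h^2).
\end{equation}

In a phase for $\mathcal X_j$ we take $\theta_i=0$ until the sum of the $\omega_i$
reaches $R^{N-j-1/2}/h$. This takes at most $\Omega/h$ iterations. The $l$th
coordinate of $X+CY$ is multiplied by $\prod_i(1-\omega_ihR^{l-N})\in[0,1]$. This
factor is at most $e^{-\sqrt R}$ for $l>j$, and at least $1-R^{-1/2}-O(h)$ for
$l\le j$.

\smallskip
\emph{Step 2: the $y$-updates.} Put $\tau_*=\theta/R$. Since
$\lambda_{\max}(\hat S^{-1}H)\le2$, every step size $\tau\in(0,\tau_*]$ is produced by
a damping factor $\theta_i\le2\tau_*<\theta$. A $y$-update with step size $\tau$
leaves $\zeta$ unchanged and replaces $u$ by $u+\tau w$, where
$$
w=-P_0^{1/2}CQ(Y-C^tX).
$$
Having made an $x$-update, we choose $\tau$ as follows. If $\tau_*|w|>3|u|$, we take
the \emph{short} step $\tau=3|u|/|w|$. Then $|u+\tau w|/|u|\in[2,4]$. Otherwise we
take a \emph{long} step, namely whichever of $\tau_*/2$ and $\tau_*$ makes
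$|u+\tau w|$ larger. Then $|u+\tau w|/|u|\in[1/3,4]$, because
$u=2(u+\tau_*w/2)-(u+\tau_*w)$.

We may apply this $\tau$ at once, or after one more $x$-update. The delay changes
$u$ and $w$ by $O(h|u|)$. It therefore changes the increment $\ell$ of $\log|u|$ in
the $y$-update by $O(h)$, whereas by \eqref{flip} it reverses the sign of $\rho$. One
of the two options thus gives
\begin{equation}\label{balance}
|\rho^{\rm new}|=\big||\rho|-|\ell|\big|+O(h),
\end{equation}
and we use that one. For small $h$ we always have $|\ell|\le3/2$, and
$\ell\ge1/2$ for a short step.

In a phase for $\mathcal Y_j$ we repeat this until the sum of the $\tau_i$ reaches
$R^{j-1/2}$. If $X$ stayed fixed, the $l$th coordinate of $Y-C^tX$ would be
multiplied by $\prod_i(1-\tau_iR^{1-l})\in[0,1]$. This factor is at most
$e^{-\sqrt R}$ for $l\le j$, and at least $1-2R^{-1/2}$ for $l>j$.

\smallskip
\emph{Step 3: the number of $y$-updates.} All phases together contain at most
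$\Omega/\theta$ long steps. To count the short ones, consider
$\log(|u|/\sqrt h)$. It is initially at least $-\Omega$ by \eqref{res}, and always at
most $\Omega$ by \eqref{boot}. The phases for the maps $\mathcal X_j$ decrease it by at
most $\Omega$ in total. A long step, with its one or two $x$-updates, decreases it by
at most $2$. A short step, with its $x$-updates, increases it by at least $1/4$.
Hence the total number of $y$-updates is at most $\Omega/\theta$. In particular, no
phase lasts forever.

\smallskip
\emph{Step 4: the accumulated errors.} By Steps 1 and 3, the $O$-terms in
\eqref{flip} and \eqref{balance} add up to at most $h\Omega/\theta$. During a phase
for $\mathcal Y_j$, the vector $X$ moves by at most $h\Omega/\theta$. The effect of
this on $Y$ has a bound of the same form, since each coordinate of $Y$ is a convex
combination of its initial value and of values of the corresponding coordinate of
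$C^tX$. So every phase reproduces its elementary map with an error of at most
$$
e_*=O(3^pR^{-1/2})+h\Omega/\theta .
$$
Up to the same error, an unfinished phase acts as $X\mapsto X-\Phi(X+CY)$ or as
$Y\mapsto Y-\Phi(Y-C^tX)$, with a diagonal matrix $0\le\Phi\le I$. These maps of $z$
also have norm at most $2$.

Recall that $p=O(N^2)$. We choose first $\Gamma_2$ and then $h=\theta e^{-O(N^3)}$ so
that $p2^pe_*\le1/(40N)$, and so that the errors in $\rho$ add up to at most $1/10$.
Then $|z|\le2^p+1$ at all times. Also $|\rho|\le2.1$ at all times, since
$\big||\rho|-|\ell|\big|\le\max\{|\rho|,3/2\}$. Thus \eqref{boot} never fails, and
\eqref{word} gives the required bound for $z'$.

\smallskip
\emph{Step 5: the final value of $\rho$.} After a phase for $\mathcal X_0$ we have
$|u|\le2\cdot3^p\sqrt h\,e^{-\sqrt R}$. By Lemma~\ref{lem:cone}, $z'\in\mathcal K$ and
$|z'|\ge|z'_+|/2\ge1/2$. So \eqref{res} gives $|u|\ge\sqrt h\,R^{-N/2}/8$ at the end.
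For large $\Gamma_2$ the latter bound exceeds the former by a factor greater than $e$.
As $x$-updates do not increase $|u|$, we conclude that $\sum|\ell|\ge1$.

If $|\rho|\le3/2$ at some time, then $|\rho'|\le1.6$. Otherwise every $y$-update
reduces $|\rho|$ by $|\ell|$, up to the errors already counted, and then
$|\rho'|\le2-1+0.1$. In both cases $|\rho'|<2$.
\end{proof}

\begin{thm}\label{thm:div}
There are absolute constants $\bar c,\Gamma_3>0$ with the following property. For
every $c\in(0,\bar c]$ and every $\theta\in(0,1]$, there are a system \eqref{saddle}
with $\lambda_{\max}(D^{-1}B^tA^{-1}B)=c$ and spd preconditioners with
$$
c_0\le c,\qquad \kappa\le\theta^{-1}\exp\big(\exp(\Gamma_3/\sqrt c)\big),
$$
for which Algorithm 1 diverges for some initial guess and some sequence $\theta_i$
taken from a finite subset of $(0,\theta)$. More precisely,
$\liminf_{i\to\infty}E_i^{1/i}>1$.
\end{thm}

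\begin{proof}
Take \eqref{example} with $\eps=\sqrt{c/3}$, and with $R$ and $h$ as in
Lemma~\ref{lem:real}. Then $\kappa_1=R^{N-1}/h$ and $\kappa_2\le2R^{N-1}$. So
$\theta\kappa\le e^{O(N^3)}$, and $N\le3^{6/\eps+1}$ gives the bound for $\kappa$.

Let $\Sigma$ be the set of states $(z,\zeta)$ with $z\in\mathcal K$, $|z_+|=1$ and
$|\rho|\le2$. It is nonempty, and it is compact by \eqref{res}. By
Lemmas~\ref{lem:cone} and \ref{lem:real}, each point of $\Sigma$ has a finite list of
damping factors in $[0,\theta)$ that leads to a state with
$$
|z'_+|>2,\qquad|z'_-|<|z'_+|,\qquad|z'|<2|z'_+|,\qquad|\rho'|<2 .
$$
One iteration depends continuously on the state and on $\theta_i$. This is true even
where a residual vanishes, because the relaxation parameters are bounded. So the
strict inequalities persist when the zeros in the list are replaced by a small
positive number, and they then hold in a neighbourhood of the point. Finitely many
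such neighbourhoods cover $\Sigma$.

Start in $\Sigma$. By homogeneity, one of these finitely many lists can always be
applied after the previous one. Each has bounded length and more than doubles
$|z_+|$. Since one iteration increases $E_i$ by at most a bounded factor, the
geometric lower bound holds at the intermediate indices as well.
\end{proof}

We can now state the threshold. Let $c^*(\bar\kappa,\theta)$ be the supremum of the
numbers $t$ such that Algorithm 1 converges whenever $c\le t$, $\kappa\le\bar\kappa$
and $0<\inf\theta_i\le\sup\theta_i\le\theta$, in all dimensions and from all initial
guesses.

\begin{cor}
There are absolute constants $\gamma',\Gamma',\kappa_0>0$ such that, for
$0<\theta\le1$ and $\theta\bar\kappa\ge\kappa_0$,
$$
\frac{\gamma'}{(\log\log\bar\kappa)^2}\le c^*(\bar\kappa,\theta)
\le\frac{\Gamma'}{(\log\log(\theta\bar\kappa))^2}.
$$
In particular, for each fixed $a\in[0,1)$, the quantity
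$c^*(\bar\kappa,\bar\kappa^{-a})$ has the exact order $(\log\log\bar\kappa)^{-2}$ as
$\bar\kappa\to\infty$.
\end{cor}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:conv}. For the upper bound apply
Theorem~\ref{thm:div} with $\sqrt c=\Gamma_3/\log\log(\theta\bar\kappa)$.
\end{proof}

\begin{rem}\rm We end with the limits of these results.
\begin{enumerate}
\item The divergent sequence $\theta_i$ is not constant, and it depends on the
initial guess. Theorem~\ref{thm:conv} covers constant damping, but its condition
need not be necessary in that case.
\item Both preconditioners in \eqref{example} are poor. The threshold may be larger
when one of $\kappa_1$ and $\kappa_2$ is kept small.
\item Both theorems concern fixed linear preconditioners and symmetric $A$. We make
no claim about the nonlinear and nonsymmetric variants in \cite{IXZ}.
\item The constants have not been optimized, and the condition numbers in
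\eqref{example} are far beyond floating-point range. The example limits what a
general convergence theorem can assert; it is not meant as a numerical test problem.
\end{enumerate}
\end{rem}

\end{document}
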